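# The Price of Distrusting a Randomly Corrupted Weak Labeler

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak labeler that flips the true label with probability $\rho<1/2$ makes strong labels unnecessary, provided the learner is promised that the flips are random. Existing algorithms that stay correct for *every* weak labeler still pay for the complexity of the hypothesis class on such an input. We ask how much of this cost is necessary, and show that the answer depends on the length $n$ of the stream. For finite classes with best error $\nu$ and target excess error $\varepsilon\le\rho\nu^2/2$, the optimal worst-case number of strong labels is
$$\Theta\Big(\frac{\rho\nu^2}{\varepsilon^2}\Big(\log_+\frac{|\mathcal H|}{\log n}+\log\frac1\delta\Big)\Big)$$
for all $n$ above a polynomial threshold. For every VC class, the dependence on the class disappears once $\log n$ is of order $d^*\log(1/\varepsilon)$, where $d^*$ is the *dual* VC dimension. It cannot disappear unless $\log n=\Omega(d^*)$. For halfspaces, the cost is nearly linear in the dimension on polynomial streams and independent of it on exponential streams.

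## 1 Introduction

In streaming active learning with weak and strong labelers, each example arrives with a free but unreliable label, and the learner decides on the spot whether to buy the true one. The output must be $\varepsilon$-optimal whatever the weak labeler does. The cost should be small when the weak labeler is good.

Zhang and Chaudhuri (2015) save labels by learning where the two labelers differ. This does not help against random corruption, whose mistakes are unpredictable. Chen et al. (2022) designed WL-AC partly for this case. On a labeler that flips with probability $\rho$, the leading term of their bound is at best $\theta\rho\nu^2\log|\mathcal H|/\varepsilon^2$, where $\theta$ is the disagreement coefficient.

Yet a learner that trusted this labeler would need no strong labels, since minimizing the weak error also minimizes the true error (Angluin and Laird, 1988). The whole cost is therefore a cost of distrust. *Must it grow with the hypothesis class?* The difficulty is that a few of the labeler's many mistakes could be placed so as to hide one good hypothesis, and the learner does not know which.

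We answer this question with matching bounds. **(1)** For finite classes, our algorithm WL-Audit removes $\theta$ and replaces $\log|\mathcal H|$ by $\log|\mathcal H|-\log\log n$. This is optimal up to a constant factor (Corollary 4.4). **(2)** For every VC class, $O((\rho\nu^2/\varepsilon^2+1/\varepsilon)\log(1/\delta))$ strong labels suffice on a long enough stream. The dual VC dimension determines the logarithm of the required length, up to a factor $\log(1/\varepsilon)$ (Theorems 4.2 and 4.3). **(3)** For halfspaces in $\mathbb R^{D+1}$, the cost is $\Omega(\rho\nu^2D/(\varepsilon^2\log^2n))$ for small $\varepsilon$, so the length of the stream can change it by nearly a factor $D$.

Further related work, and the origins of our techniques, are discussed in Appendix A.

## 2 Preliminaries

Triples $(X,Y,W)$ are drawn i.i.d. from an arbitrary distribution. The strong label $Y$ and weak label $W$ lie in $\{\pm1\}$, and $X$ has law $\mu$. Let $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$ and $\nu=\inf_{h\in\mathcal H}\operatorname{err}(h)$. Throughout, $\varepsilon\le1/8$, $\delta\le1/32$ and $n\ge2$.

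**Weak labeling oracle.** The weak labeler is a *$\rho$-corruption* if $W$ is $Y$ flipped with probability $\rho<1/2$, independently of $(X,Y)$. Our cost bounds hold under a weaker condition.

**Assumption 2.1 ($(\rho,\gamma)$-benign labeler).** Let $\gamma\in(0,1]$, $\beta=\varepsilon/1000$ and $\xi=\gamma\beta$. We have $\mathbb P(W\ne Y\mid X)\le\rho$ almost surely, and for some $s\ge\gamma$,
$$\mathbb E\,\big|\mathbb E[W\mid X]-s\,\mathbb E[Y\mid X]\big|\le\xi. \tag{1}$$

The first condition is $\mathrm{WLerr}(\mathcal X)\le\rho$ in the notation of Chen et al. A $\rho$-corruption is benign for every $\gamma\le1-2\rho$. Correctness never depends on this assumption.

**Dual shatter function.** Any $k$ hypotheses cut $\mathcal X$ into *cells* on which all of them are constant. Let $\pi(k)$ be the largest possible number of cells. The dual VC dimension $d^*$ is the largest $k$ with $\pi(k)=2^k$. We write $d$ for the VC dimension, and assume $d,d^*\ge1$ and the usual measurability conditions. Define
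$$k_\varepsilon=\min\{k:\log_2\pi(k)<\varepsilon k/4\},\qquad A_\varepsilon=\pi(k_\varepsilon).$$

**Protocol and goal of the problem.** At time $t\le n$ the learner sees $(X_t,W_t)$ and may query $Y_t$. It cannot return to earlier examples. Its output $\hat h:\mathcal X\to\{\pm1\}$ need not belong to $\mathcal H$. The learner is *$(\varepsilon,\delta)$-safe* if, for every distribution, $\operatorname{err}(\hat h)\le\nu+\varepsilon$ with probability at least $1-\delta$.

Fix $\varepsilon,\delta,\rho,\nu$. The *price of distrust* $M(\mathcal H,n)$ is the least $m$ for which some safe learner has the following guarantee. Whenever the weak labeler is a $\rho$-corruption and the best error is at most $\nu$, it makes at most $m$ queries with probability at least $1-\delta$.

**Other notations.** Put $\log_+x=\max(0,\log x)$ and
$$B=\rho\nu^2/\varepsilon^2+1/\varepsilon .$$
For a partition $\Pi$, let $\operatorname{opt}(\Pi)$ be the least error of a classifier that is constant on its cells. The symbols $c_1,c_2$ denote sufficiently large absolute constants.

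## 3 WL-Audit: A Template for Certifying Weak Labels

> **Algorithm 1 (WL-Audit).** Inputs: $\mathcal H,n,\varepsilon,\delta,\gamma$.
>
> **Phase 1: Partition.** Build a partition $\Pi$ with at most $A$ cells and $\operatorname{opt}(\Pi)\le\nu+\varepsilon/2$ (Appendix C).
> - *Option 1 (finite class):* screen $\mathcal H$ down to $O(\log n)$ hypotheses and take their cells.
> - *Option 2 (VC class):* refine greedily, using no labels.
>
> **Phase 2: Weak majority.** From fresh examples, estimate $\mu(C)$ and $\mathbb E[W\mathbf 1_C]$ for every cell, to accuracy $\xi^2/(8A)$. Call $C$ *heavy* if its estimated mass is at least $\xi/(2A)$. Let $\hat q_C$ be the sample mean of $W$ in a heavy cell, and $0$ in any other cell. Set $\hat h=\operatorname{sign}\hat q_C$ on $C$, with $\operatorname{sign}0=1$.
>
> **Phase 3: Audit.** Start $J=\lceil c_1\log(1/\delta)/\varepsilon\rceil$ walks at position $0$, each assigned to the cell of a fresh example. A walk in a non-heavy cell is dead from the start. In each round, every live walk in turn waits for a fresh example in its cell $C$, queries it, and moves by
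> $$Z=\hat h(C)\,\frac{W-Y}{2}-\omega,\qquad \omega\sim\mathrm{Bernoulli}(|\hat q_C|/2)\text{ independently}.$$
> The walk dies if its new position is at most $0$. Output $\hat h$ after the first round that leaves at most $\varepsilon J/8$ walks alive.

These phases may read $n/2$ examples, and give up if they need more. We run them alongside any $(\varepsilon,\delta/2)$-safe learner $\mathcal A_0$ that reads at most $n/2$ examples. We switch between the two after each query and return the first output. Neither $\rho$ nor $\nu$ is an input.

The algorithm rests on three ideas.

**❶ Audit cells rather than hypotheses.** If $\hat h$ is nearly the best classifier on $\Pi$, then it is nearly as good as every hypothesis. Its regret on $\Pi$ is an average over cells, so we can test it by sampling cells. The number of cells affects the waiting time, but not the number of queries.

**❷ Screen only until the cells fit in the stream.** Any $K$ hypotheses create at most $2^K$ cells, so we can afford $K\approx\log n$ survivors. The screening may then raise a false alarm on each hypothesis with probability about $K/|\mathcal H|$. This is the source of $\log(|\mathcal H|/\log n)$.

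**❸ Measure regret by survival.** Up to estimation error, the step $Z$ has positive mean exactly when $\hat h$ has the wrong sign on the cell. By the ballot theorem, a walk survives $T$ rounds with probability equal to the expected positive part of the average of $T$ steps. In a correctly labeled cell, however, it uses only about $1+\sqrt{\rho T}$ labels on average.

## 4 Theoretical guarantees

### 4.1 Generalization guarantee

**Theorem 4.1.** With either option, WL-Audit is $(\varepsilon,\delta)$-safe. It makes at most $2m_0+1$ queries, where $m_0$ is the number that $\mathcal A_0$ makes when run to completion.

### 4.2 Label complexity

**Theorem 4.2.** Suppose the weak labeler is $(\rho,\gamma)$-benign. Each of the following holds with probability at least $1-\delta$.

(a) If $n\ge(\log(|\mathcal H|/\delta)/(\gamma\varepsilon))^{c_2}$, Option 1 makes
$$O\Big(B\Big(\log_+\frac{|\mathcal H|}{\log n}+\log\frac1\delta\Big)\Big)$$
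queries.

(b) If $n\ge(A_\varepsilon d\log(1/\delta)/(\gamma\varepsilon))^{c_2}$, Option 2 makes $O(B\log(1/\delta))$ queries. Moreover, $A_\varepsilon d\le(1/\varepsilon)^{O(d^*)}$.

The parameter $\gamma$ affects only the length of the stream. Even a labeler that flips 49% of the labels removes the dependence on $\mathcal H$.

### 4.3 Lower bounds

**Theorem 4.3.** Let $0<\rho<1/2$ and $0<\nu\le1/2$.

(a) Let $\varepsilon\le\rho\nu/4$ and $N\ge2$. For every class with $d^*\ge N+1$, and also for some class of size $N$,
$$M(\mathcal H,n)=\Omega\Big(\frac{\rho\nu^2}{\varepsilon^2}\Big(\log_+\frac N{\log n}+\log\frac1\delta\Big)\Big).$$

(b) Let $D$ exceed an absolute constant and $\varepsilon\le\rho\nu/(36D)$. For affine halfspaces in $\mathbb R^{D+1}$,
$$M(\mathcal H,n)=\Omega\Big(\frac{\rho\nu^2}{\varepsilon^2}\cdot\frac D{\log^2n}\Big).$$

(c) For some class of size $O(1/\varepsilon)$, $M(\mathcal H,n)=\Omega(\log(1/\delta)/\varepsilon)$ for every $n$.

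Combining the two parts (a) gives the trade-off.

**Corollary 4.4.** Let $0<\rho<1/2$, $\nu\le1/2$, $\varepsilon\le\rho\nu^2/2$, $N\ge2$ and $n\ge(\log(N/\delta)/((1-2\rho)\varepsilon))^{c_2}$. Then, with absolute constants,
$$\max_{|\mathcal H|\le N}M(\mathcal H,n)=\Theta\Big(\frac{\rho\nu^2}{\varepsilon^2}\Big(\log_+\frac N{\log n}+\log\frac1\delta\Big)\Big).$$

### 4.4 More discussion on the label complexity

**How long must the stream be?** Fix $\delta$ and $\gamma$, and let $\varepsilon\le\rho\nu^2/2$. For every class, cost $O(B)$ requires $\log n=\Omega(d^*)$ and is attained at $\log n=O(d^*\log(1/\varepsilon))$.

- In the worst case, the required length is doubly exponential in the VC dimension.
- For halfspaces in $\mathbb R^D$ we have $d^*=D$, so it is exponential.
- For unions of $r$ intervals, $\pi(k)=O(rk)$. For degree-$r$ polynomial thresholds in a fixed number of variables, $\pi(k)$ is polynomial in $rk$ (Warren, 1968). In both cases a stream *polynomial* in $r/\varepsilon$ gives a cost independent of $r$.

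**Comparison with earlier bounds.** For a $\rho$-corruption and constant $\delta$, the leading terms are as follows.

| Learner | Strong labels |
|---|---|
| Optimal without weak labels (Hanneke, 2025) | $d\,\nu^2/\varepsilon^2$ |
| WL-AC (Chen et al., 2022), at best | $\theta\log\lvert\mathcal H\rvert\cdot\rho\nu^2/\varepsilon^2$ |
| WL-Audit, Option 1 | $(1+\log_+(\lvert\mathcal H\rvert/\log n))\cdot\rho\nu^2/\varepsilon^2$ |
| WL-Audit, Option 2 | $\rho\nu^2/\varepsilon^2$ |

WL-AC is proper and needs only a stream of passive length. WL-Audit is improper and needs a stream that is at least polynomially longer.

**Remark 4.5 (the tolerance in (1) has the right order).** For some class of size $N$, there are weak labelers that satisfy (1) with $8s\varepsilon$ in place of $\xi$ and force $\Omega(\rho\nu^2\log(N/4)/\varepsilon^2)$ queries for every $n$ (Appendix E.2). Their conditional error is exactly $\rho$ at every point. The quality measures $\mathrm{WLerr}$ and $\kappa$ of Chen et al. therefore cannot distinguish them from a $\rho$-corruption, although on long streams they cost a factor of order $\log N$ more.

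## 5 Conclusions

Distrusting a randomly corrupted labeler costs $\Theta(B\log(1/\delta))$ strong labels on an unlimited stream, in the worst case over classes. Any further dependence on the class is caused by a shortage of weakly labeled examples.

Several questions remain. Our results are statistical, and we make no claim of computational efficiency. The lower bounds are proved for streams, and we have not extended them to pools. The exact trade-offs for halfspaces and for proper learners are also open.

## A Appendix: Related works

An untrusted weak labeler resembles the prover in PAC verification (Goldwasser et al., 2021), where exact labels from the prover can be spot-checked. Spot-checking fails here because an honest labeler also makes mistakes. Mutreja and Shafer (2023) verify unions of intervals through a partition, and show that verifiers using i.i.d. labeled samples need $\Omega(\sqrt d/\varepsilon^2)$ of them. Theorem 4.2(b) avoids that bound by selecting its queries. Goel et al. (2025) study the computational cost of testing noise assumptions with a single labeler.

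The closest precedent for our dichotomy is active property testing. Balcan et al. (2012) test unions of intervals with a number of queries independent of the number of intervals. They also prove an $\Omega(\log N)$ bound for testing $N$ coordinate functions from polynomial pools. Theorem 4.3(a) uses the same class, and gives the sharp dependence on accuracy, noise and stream length in our model. Conditional samples also remove the support size from distribution testing (Canonne et al., 2015).

Several ingredients are borrowed. Sampling within cells in place of the repeated queries of Kääriäinen (2006) is due to Hanneke and Yang (2015). Partitions controlled by the dual shatter function go back to Chazelle and Welzl (1989). Isolating a difficult region of mass $O(\nu)$ is the idea of Hanneke (2025), which we carry out with weak labels. The inside test in Appendix C uses the doubly robust estimator, as Chen et al. do. Abandoning a coin when its walk falls appears in Chandrasekaran and Karp (2014).

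## B Appendix: The audit and its analysis

We analyze the three phases on an infinite stream, since truncation can only turn an output into giving up. "W.h.p." means with failure probability at most $\delta_1=\delta/24$, conditionally on earlier steps. At most twelve such events are used for either option.

For a cell $C$, define
$$f_C=\mathbb E[Y\mid C],\quad q_C=\mathbb E[W\mid C],\quad \eta_C=\mathbb P(W\ne Y\mid C),\quad r_C=(-\hat h(C)f_C)_+.$$
Averaging over the cell of a random example gives
$$R:=\mathbb E\,r_C=\operatorname{err}(\hat h)-\operatorname{opt}(\Pi),\qquad \operatorname{opt}(\Pi)=\mathbb E(1-|f_C|)/2.$$

By Hoeffding's inequality, the Phase 2 estimates are accurate w.h.p. after $O(A^2\xi^{-4}\log(A/\delta))$ examples. Condition on this event. Non-heavy cells then have total mass at most $\xi$. Every heavy cell has $\mu(C)\ge\xi/(4A)$ and $|\hat q_C-q_C|\le\xi$.

We use the **ballot theorem** (Takács, 1967): if $S_t$ is the sum of $t$ i.i.d. integer variables, each at most $1$, then
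$$\mathbb P(S_1>0,\dots,S_t>0)=\mathbb E(S_t)_+/t .$$

**Lemma B.1.** Let $\tau$ be the round in which a walk in a heavy cell dies, and omit the subscript $C$. Then $\mathbb P(\tau=\infty)\ge(r-\xi)/2$. Moreover, either $\mathbb E\tau\le9$, or for all $t\ge1$,
$$\mathbb P(\tau>t)\le2r+4\xi+\mathbf 1[|f|\le3\eta/4]\sqrt{\eta/t}.$$

*Proof.* The step $Z$ lies in $\{-2,-1,0,1\}$, and $p:=\mathbb P(Z=1)\le\eta$. Since $|\hat q|=\hat h\hat q$, its mean is
$$u=-\hat hf/2+\hat h(q-\hat q)/2,\qquad\text{so}\qquad|u+\hat hf/2|\le\xi/2.$$
The ballot theorem and Jensen's inequality give $\mathbb P(\tau>t)\ge u_+\ge(r-\xi)/2$ for all $t$. This proves the first claim. For the second, note that $\mathbb EZ_-=p-u$, and consider three cases.

*Case 1: $u<-\eta/4$.* If $\tau=1$, then $S_\tau=Z_1$. The event $\tau>1$ has probability $p$, and on it $S_\tau\ge-1$. Wald's identity gives
$$|u|\,\mathbb E\min(\tau,t)=-\mathbb ES_{\min(\tau,t)}\le\mathbb EZ_-+p=|u|+2p.$$
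Hence $\mathbb E\tau\le1+2\eta/|u|\le9$.

*Case 2: $u\ge-\eta/4$ and $|f|\le3\eta/4$.* We have $\mathbb EZ^2\le p+2\mathbb EZ_-=3p-2u\le4\eta$. The ballot theorem gives
$$\mathbb P(\tau>t)\le u_++\tfrac12\mathbb E|S_t/t-u|\le(r+\xi)/2+\sqrt{\eta/t}.$$

*Case 3: $u\ge-\eta/4$ and $|f|>3\eta/4$.* Here we use $\mathbb P(\tau>t)\le p\le\eta$. If $\hat hf<0$, then $\eta\le2|f|=2r$. Otherwise $-\eta/4\le u\le-3\eta/8+\xi/2$, so $\eta\le4\xi$. ∎

**Lemma B.2.** (i) If $R>\varepsilon/2$, then w.h.p. Phase 3 never outputs.

(ii) If the labeler is benign and $\operatorname{opt}(\Pi)\le\nu+\varepsilon/2$, then, except with probability $3\delta_1$, Phase 3 outputs after $O(B\log(1/\delta))$ queries and $O(A\xi^{-1}\varepsilon^{-2}\log(1/\delta))$ examples.

*Proof.* Each query has the conditional law of its cell, independently of the past. We may therefore regard the lifetimes $\tau_1,\dots,\tau_J$ as i.i.d., with $\tau=0$ in non-heavy cells.

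(i) By Lemma B.1, $\mathbb P(\tau=\infty)\ge R/2-\xi\ge\varepsilon/5$. By a Chernoff bound, w.h.p. more than $\varepsilon J/8$ walks never die.

(ii) In a heavy cell, $r_C\le|f_C-\hat q_C/s|\le(|sf_C-q_C|+\xi)/s$. Condition (1) and Jensen's inequality give $\mathbb E|sf_C-q_C|\le\xi$. Thus $R\le\xi+2\xi/s\le3\beta$, and $2R+4\xi\le\varepsilon/100$. Also,
$$\Lambda:=\mathbb E\big[\sqrt{\eta_C}\,\mathbf 1[|f_C|\le3\eta_C/4]\big]\le\sqrt\rho\;\mathbb P(|f_C|\le3/4)\le8\sqrt\rho\,\operatorname{opt}(\Pi).$$
Let $T=\lceil450/\varepsilon+2500\Lambda^2/\varepsilon^2\rceil=O(B)$. Average Lemma B.1 over cells, using Markov's inequality where $\mathbb E\tau\le9$:
$$\mathbb P(\tau>T)\le\frac9T+\frac\varepsilon{100}+\frac\Lambda{\sqrt T}\le\frac\varepsilon{20},\qquad \mathbb E\min(\tau,T)\le9+\frac{\varepsilon T}{100}+2\Lambda\sqrt T=O(\varepsilon T).$$
By the first bound, w.h.p. the audit outputs by round $T$. It then makes at most $\sum_i\min(\tau_i,T)$ queries. The terms are independent and lie in $[0,T]$, so w.h.p. the sum is $O(J\varepsilon T+T\log(1/\delta))=O(B\log(1/\delta))$.

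Finally, each example falls in the awaited cell with conditional probability at least $\xi/(4A)$, and $B=O(\varepsilon^{-2})$. A third Chernoff bound gives the number of examples. ∎

## C Appendix: The partition and its analysis

### C.1 Option 1: screening

Let $N=|\mathcal H|$, fix an integer $1\le K\le N$, and put $\ell=\log(2N/(K\delta_1))$.

The symbol $\hat{\mathbb E}$ denotes an average over fresh weakly labeled examples, accurate to $\xi$. There are $O(1/\xi)$ batches of at most $N$ averages. By Hoeffding's inequality, $O(\xi^{-3}\log(N/(\xi\delta)))$ examples make all of them accurate w.h.p.

1. Choose $g_0\in\mathcal H$ maximizing $\hat{\mathbb E}[hW]$, and call the maximum $\hat s$.
2. Estimate $\operatorname{err}(g_0)$ to within $1/32$, using $O(\log(1/\delta))$ queries. If the estimate exceeds $3/32$, set $\Delta=\mathcal X$ and skip Step 3. In all cases write $O_h=\{h\ne g_0\}\setminus\Delta$.
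3. Start with $\Delta=\emptyset$ and let $\psi=\hat s/2-g_0W$. While some $h$ has $\hat{\mathbb E}[\psi\mathbf 1_{O_h}]>2\xi$, add $O_h$ to $\Delta$.
4. Choose $g_1\in\mathcal H$ maximizing $\hat{\mathbb E}[hW\mathbf 1_\Delta]$. Let $g$ equal $g_1$ on $\Delta$ and $g_0$ elsewhere.
5. Estimate $\sigma=\mathbb P(W\ne Y,X\in\Delta)$ by its frequency $\hat\sigma$ in $O(\log(1/\delta)/\varepsilon)$ queries. Put $\bar\sigma=2\hat\sigma+\varepsilon$, so that w.h.p. $\sigma\le\bar\sigma\le4\sigma+3\varepsilon$.
6. *Inside test.* Read $n_1=\lceil c_1\bar\sigma\ell/\varepsilon^2\rceil$ examples and query those in $\Delta$. With $\chi_h=\mathbf 1_\Delta(h-g_1)/2$, flag $h$ if
$$\hat{\mathbb E}[\chi_hW]+\frac1{n_1}\sum_i\chi_h(X_i)(Y_i-W_i)\ge\varepsilon/8.$$
7. *Outside test.* Query $\lceil c_1\ell/\varepsilon\rceil$ examples. Flag $h$ if the sample mean of
$$U_h=\mathbf 1_{O_h}\big(3\cdot\mathbf 1[Y\ne g_0]-2\cdot\mathbf 1[Y=g_0]\big)$$
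is at least $\varepsilon/4$.
8. Give up if more than $K$ hypotheses are flagged. Otherwise let $\Pi$ consist of the cells of $g$ and the flagged hypotheses, and put $A=2^{K+1}$.

Each set $O$ added in Step 3 has $\mathbb E[\psi\mathbf 1_O]>\xi$. These sets are disjoint and $|\psi|\le3/2$, so there are at most $2/\xi$ of them. When Step 3 ends,
$$\mathbb E[\psi\mathbf 1_\Delta]\ge0,\qquad\mathbb E[\psi\mathbf 1_{O_h}]\le3\xi\quad\text{for all }h.\tag{2}$$

Define $G_h=\mathbb E[\chi_hY]$, $a_h=\mathbb P(X\in O_h,Y\ne g_0)$ and $b_h=\mathbb P(X\in O_h,Y=g_0)$. Then
$$\operatorname{err}(g)-\operatorname{err}(h)=G_h+(a_h-b_h).\tag{3}$$
In the next two lemmas we condition on the accuracy of all weak averages and of the estimates in Steps 2 and 5.

**Lemma C.1.** For every distribution, w.h.p. Option 1 either gives up or returns $\Pi$ with $\operatorname{opt}(\Pi)\le\nu+\varepsilon/2$.

*Proof.* We record two consequences of Bernstein's inequality, for a fixed $h$.

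- (I) The summands in Step 6 are bounded by $2$ and have second moment at most $4\sigma$. Since $\bar\sigma\ge\max(\sigma,\varepsilon)$, the statistic is within $\xi+\varepsilon/16$ of $G_h$, except with probability $e^{-\ell}$.
- (O) Let $z=|\mathbb EU_h-\varepsilon/4|$. If $z\ge\varepsilon/5$ and $\mathbb EU_h^2\le17z$, the sample mean is on the same side of $\varepsilon/4$ as $\mathbb EU_h$, except with probability $e^{-\ell}$.

Let $h$ be a best hypothesis. If $\operatorname{err}(g)\le\nu+\varepsilon/2$, we are done because $g$ is constant on cells. Otherwise one of the two terms in (3) exceeds $\varepsilon/4$.

If $G_h>\varepsilon/4$, then (I) flags $h$. If $a_h-b_h>\varepsilon/4$, then
$$\mathbb EU_h-\varepsilon/4=3a_h-2b_h-\varepsilon/4\ge a_h+\varepsilon/4,\qquad\mathbb EU_h^2=9a_h+4b_h\le13a_h,$$
so (O) flags $h$. A flagged hypothesis is constant on cells, and $e^{-\ell}\le\delta_1$. ∎

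**Lemma C.2.** For a benign labeler, except with probability $2\delta_1$, Option 1 flags at most $K$ hypotheses and makes $O(B\ell)$ queries.

*Proof.* By (1), every $\varphi:\mathcal X\to[-1,1]$ satisfies
$$|\mathbb E[\varphi W]/s-\mathbb E[\varphi Y]|\le\xi/s\le\beta.\tag{4}$$
The choices of $g_0$ and $g_1$ therefore give $\operatorname{err}(g_0)\le\nu+2\beta$ and $G_h\le2\beta$ for all $h$. We claim that
$$\mu(\Delta)=O(\nu+\varepsilon),\qquad2a_h\le b_h+6\beta\quad\text{for all }h.\tag{5}$$

If Step 3 was skipped, then $\operatorname{err}(g_0)>1/16$ and $a_h=b_h=0$, so (5) holds. Otherwise $\operatorname{err}(g_0)\le1/8$, and hence $2/3\le\hat s/s\le6/5$. By (2) and (4),
$$\mu(\Delta)-2\operatorname{err}(g_0)\le\mathbb E[g_0Y\mathbf 1_\Delta]\le\tfrac35\mu(\Delta)+\beta,$$
$$b_h-a_h=\mathbb E[g_0Y\mathbf 1_{O_h}]\ge\tfrac13(a_h+b_h)-4\beta.$$
Rearranging proves (5).

By (I), the inside test flags a given $h$ with probability at most $e^{-\ell}$. By (5),
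$$\varepsilon/4-\mathbb EU_h\ge b_h/2+\varepsilon/5,\qquad\mathbb EU_h^2\le8.5\,b_h+27\beta,$$
so (O) gives the same bound for the outside test. The expected number of flagged hypotheses is at most $2Ne^{-\ell}=K\delta_1$. Markov's inequality gives the first assertion.

Since $\sigma\le\rho\mu(\Delta)$, Step 6 makes $n_1\mu(\Delta)=O(B\ell)$ queries in expectation, and $O(B\ell)$ w.h.p. The other steps make $O(\ell/\varepsilon)$ queries. ∎

### C.2 Option 2: greedy refinement

The distance from $h$ to the nearest classifier that is constant on the cells of $\Pi$ is
$$I(h)=\sum_{C\in\Pi}\min_{y=\pm1}\mu(C\cap\{h=y\}).$$
Start with one cell, and put $A=A_\varepsilon$. In each round, use fresh unlabeled examples to estimate all these masses, for all $h$, to within $\varepsilon/(8A)$. If some estimated $I(h)$ exceeds $\varepsilon/4$, split every cell by $h$. Otherwise stop.

**Lemma C.3.** For every distribution, w.h.p. this procedure reads $(Ad\log(1/\delta)/\varepsilon)^{O(1)}$ examples and returns at most $A$ cells with $\operatorname{opt}(\Pi)\le\nu+\varepsilon/2$. Moreover, $Ad\le(1/\varepsilon)^{O(d^*)}$.

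*Proof.* During the first $k_\varepsilon$ rounds there are at most $A$ cells. By the VC inequality and a union bound, $O(A^2\varepsilon^{-2}(d+\log(Ak_\varepsilon/\delta)))$ examples per round make all estimates in these rounds accurate w.h.p. Each $I(h)$ is then known to within $\varepsilon/8$.

The binary entropy of $p$ is at least $2\min(p,1-p)$. So each split raises the entropy of the partition by at least $2I(h)>\varepsilon/4$ bits. After $k$ splits, the entropy is at most $\log_2\pi(k)$. Hence fewer than $k_\varepsilon$ splits occur. Minimality of $k_\varepsilon$ gives $k_\varepsilon\le1+4\varepsilon^{-1}\log_2A$, which bounds the number of examples.

At termination, $I(h)\le3\varepsilon/8$ for every $h$, so $\operatorname{opt}(\Pi)\le\nu+3\varepsilon/8$.

For the last claim, let $j=\lceil100/\varepsilon^2\rceil$. Sauer's lemma for the dual class gives $\pi(jd^*)\le(ej)^{d^*}$, and $\log_2(ej)\le2\sqrt j<\varepsilon j/4$. Thus $k_\varepsilon\le jd^*$ and $A\le(ej)^{d^*}$. Finally, $d<2^{d^*+1}$ (Assouad, 1983). ∎

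## D Appendix: Proofs of Theorems 4.1 and 4.2

Each example is assigned to the three phases or to $\mathcal A_0$ before it is seen, so both receive i.i.d. streams. If either would finish after $m$ queries, the combined learner makes at most $2m+1$.

*Theorem 4.1.* By Lemma C.1 or C.3, and Lemma B.2(i), except with probability $\delta/2$ any output of Phase 3 satisfies
$$\operatorname{err}(\hat h)=\operatorname{opt}(\Pi)+R\le\nu+\varepsilon.$$
The learner $\mathcal A_0$ fails with probability at most $\delta/2$. ∎

*Theorem 4.2.* Under either condition on $n$, passive empirical risk minimization is a valid choice of $\mathcal A_0$. Part (b) follows from Lemmas C.3 and B.2(ii).

For (a), Lemmas C.1, C.2 and B.2(ii) show that Phase 3 outputs after a total of $O(B\ell)$ queries. The phases read at most $(2^K\log(N/\delta)/(\gamma\varepsilon))^{c}$ examples, for an absolute constant $c$. Choose
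$$K=\min\{N,\lfloor\log_2n/(2c)\rfloor\}.$$
For $c_2\ge2c+2$, we have $K\ge1$ and at most $n/2$ examples are read. Finally, $\ell=O(\log_+(N/\log n)+\log(1/\delta))$. ∎

## E Appendix: Lower bounds and their analysis

### E.1 A common construction

Put mass $2\nu$ uniformly on a copy of a Boolean cube, and mass $1-2\nu$ on a further point $o$. Inner products and norms of functions refer to the uniform measure on the cube.

Under $P_0$, the label $Y$ is a fair sign on the cube and equals $1$ at $o$. The weak labeler is a $\rho$-corruption. Every classifier with $h(o)=1$ has error $\nu$.

Let $\phi_v$ be a finite family of functions on the cube, with $v$ uniform and $\lambda\|\phi_v\|_\infty\le\rho/2$. Under $P_v$, the law of $(X,W)$ and the labels at $o$ are unchanged. On the cube,
$$P_v(Y\ne W\mid X=x,W=w)=\rho-\lambda w\phi_v(x).$$
Since $W$ is a fair sign there, $\mathbb E[Y\mid x]=2\lambda\phi_v(x)$ under $P_v$. Therefore
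$$\operatorname{err}_v(h)=(1-2\nu)\mathbf 1[h(o)\ne1]+\nu-2\nu\lambda\langle h,\phi_v\rangle.\tag{6}$$

Take a safe learner. Let $E$ be the event that it makes at most $m$ queries, and suppose $P_0(E)\ge1-\delta$. Stop it just before query $m+1$.

Let $(x_t,w_t,y_t)$ be its $t$-th queried example. Set $\phi_v(x_t)=0$ if $x_t=o$ or if there is no such query. The stopped transcript has likelihood ratio $L_v(m)$, where
$$L_v(t)=\prod_{i\le t}\big(1+\lambda w_i\zeta_i\phi_v(x_i)\big),\qquad\zeta_i=\frac{\rho-\mathbf 1[y_i\ne w_i]}{\rho(1-\rho)}.$$
Under $P_0$, for a query on the cube and given everything seen before its answer, $\lambda\zeta_i$ has mean zero and variance
$$a=\frac{\lambda^2}{\rho(1-\rho)}\le\frac{2\lambda^2}\rho.$$

Let $F_v$ be an event about the output that holds whenever the output is $\varepsilon$-optimal for $P_v$. Write $\mathbb E_v$ for the average over $v$, and $\bar L=\mathbb E_vL_v(m)$. Safety gives
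$$\delta\ge\mathbb E_vP_v(E\setminus F_v)=\mathbb E_0[\bar L\mathbf 1_E]-\mathbb E_vP_v(E\cap F_v).$$
Since $\mathbb E_0[\bar L\mathbf 1_E]\ge P_0(E)-\sqrt{\operatorname{Var}_0\bar L}$, we obtain
$$\sqrt{\operatorname{Var}_0\bar L}+\mathbb E_vP_v(E\cap F_v)\ge1/2.\tag{7}$$

The length of the stream enters through one observation. Let $\Phi\ge0$ be a function on the cube determined by the history through query $t-1$, and extend it by zero as above. The point $x_t$, if it exists, is one of at most $n$ later examples, which are independent of that history. Hence
$$\mathbb E_0[\Phi(x_t)\mid\text{history}]\le\mathbb E\max_{i\le n}\Phi(z_i),\tag{8}$$
where the $z_i$ are independent and uniform on the cube.

### E.2 Proof of Theorem 4.3(a) and Remark 4.5

We need hypotheses $h_1,\dots,h_N$ that are the coordinates of the cube $\{\pm1\}^N$ and equal $1$ at $o$. This defines a class of size $N$. If $d^*\ge N+1$, take $h_1,\dots,h_{N+1}$ realizing all sign patterns, and one point for each pattern. The points with $h_{N+1}=-1$ form the cube, and the all-ones point is $o$.

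Set $\phi_j(x)=x_j$ and $\lambda=2\varepsilon/\nu\le\rho/2$, so that $a\le8\varepsilon^2/(\rho\nu^2)$. By (6), we may take $F_j=\{\langle\hat h,\phi_j\rangle\ge3/4\}$. Bessel's inequality shows that these events are disjoint.

We have $\mathbb E_0L_j(t)^2\le(1+a)^t$. Two applications of Cauchy–Schwarz give
$$\frac1N\sum_jP_j(E\cap F_j)\le\frac1N\sum_j\sqrt{e^{am}P_0(E\cap F_j)}\le\sqrt{e^{am}/N}.\tag{9}$$

For a unit vector $u$ and a uniform sign vector $z$, the subgaussian bound $\mathbb E\exp((u\cdot z)^2/4)\le\sqrt2$ holds. By Jensen's inequality, $\mathbb E\max_{i\le n}(u\cdot z_i)^2\le4\log(2n)$. Apply (8) to $\Phi(x)=(\sum_jL_j(t-1)x_j)^2$ and sum the squared martingale increments:
$$\operatorname{Var}_0\bar L\le\frac{4a\log(2n)}{N^2}\sum_{t<m}\sum_j\mathbb E_0L_j(t)^2\le\frac{4\log(2n)\,e^{am}}N.$$
Together with (7) and (9), this gives
$$e^{am}\ge\frac N{36\log(2n)}.\tag{10}$$

For the confidence term, choose $j$ with $P_0(F_j)\le1/2$, and put $F=E\setminus F_j$. Then $P_0(F)\ge1/4$ and $P_j(F)\le\delta$. With $\rho'=\rho\pm\lambda$, the reciprocal of each nontrivial likelihood factor has conditional mean
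$$1+\frac{\lambda^2}{\rho'(1-\rho')}\le1+2a.$$
By Cauchy–Schwarz,
$$1/16\le P_0(F)^2\le P_j(F)\,\mathbb E_0[1/L_j(m)]\le\delta e^{2am}.$$
Since $\delta\le1/32$, we get $am\ge\frac1{10}\log(1/\delta)$. This absorbs the constant in (10) and proves part (a).

For Remark 4.5, consider the instances $P_j$ themselves. They have conditional weak error $\rho$ everywhere and best error at most $\nu$. With $s=1-2\rho$, the left side of (1) equals $4s\nu\lambda=8s\varepsilon$. If a safe learner has $P_j(E)\ge1-\delta$ for every $j$, then the left side of (9) is at least $1/2$. Thus $e^{am}\ge N/4$, whatever $n$ is. ∎

### E.3 Proof of Theorem 4.3(b)

We use **hypercontractivity** (O'Donnell, 2014, Theorem 9.21): a polynomial $F$ of degree at most two on the cube satisfies $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$. Minkowski's inequality in $L^{p/2}$ extends this to polynomials with values in a Euclidean space.

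Take the cube $\{\pm1\}^D\times\{0\}$ and $o=(0,\dots,0,1)$. For $v\in\{\pm1\}^D$, set
$$\phi_v(x)=\frac{(v\cdot x)^2}D-1,\qquad\lambda=\frac{18\varepsilon}\nu.$$
Then $\lambda\|\phi_v\|_\infty\le\lambda D\le\rho/2$. The function $\phi_v$ has mean zero, $\|\phi_v\|_2\ge1$ and $\|\phi_v\|_4\le3\|\phi_v\|_2$. Hölder's inequality gives $\|\phi_v\|_1\ge\|\phi_v\|_2^3/\|\phi_v\|_4^2\ge1/9$.

Some halfspace $h_v$ is positive at $o$ and, on the cube, positive exactly where $v\cdot x>\sqrt D$. By the symmetry $x\mapsto-x$, we have $\langle h_v,\phi_v\rangle=\frac12\|\phi_v\|_1\ge1/18$. By (6), we may take $F_v=\{\langle\hat h,\phi_v\rangle\ge1/36\}$.

The Gram kernel of the family is
$$\Gamma(v,v')=\langle\phi_v,\phi_{v'}\rangle=2(U-1)/D,\qquad U=(v\cdot v')^2/D.$$
For a positive semidefinite kernel $\mathsf K(v,v')=\psi_v\cdot\psi_{v'}$, and independent $v,v'$, define
$$Q_t(\mathsf K)=\mathbb E_0\mathbb E_{v,v'}\big[L_v(t)L_{v'}(t)\mathsf K(v,v')\big].$$
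Averaging over the answer to query $t$ gives
$$Q_t(\mathsf K)=Q_{t-1}(\mathsf K)+a\,\mathbb E_0|F(x_t)|^2,\qquad F(x)=\mathbb E_v[L_v(t-1)\phi_v(x)\psi_v].$$
The vector-valued polynomial $F$ has degree two and is determined by the history through query $t-1$. Take $p=2\log(2n)$. By (8) and hypercontractivity,
$$\mathbb E_0[|F(x_t)|^2\mid\text{history}]\le n^{2/p}\|F\|_p^2\le ep^2\|F\|_2^2.$$
With $b=eap^2$, this says $Q_t(\mathsf K)\le Q_{t-1}(\mathsf K\cdot(1+b\Gamma))$, where the product is entrywise. The new kernel is positive semidefinite by the Schur product theorem. Iterating,
$$Q_m(\mathsf K)\le\mathbb E_{v,v'}[\mathsf K\,(1+b\Gamma)^m]\le\mathbb E_{v,v'}\big[|\mathsf K|\,e^{\alpha(U+1)}\big],\qquad\alpha=2bm/D.$$

Suppose $\alpha\le1/50$, and recall that $\mathbb Ee^{U/4}\le\sqrt2$. Taking $\mathsf K=1$ and using Jensen's inequality gives
$$\operatorname{Var}_0\bar L\le(4e)^\alpha-1<1/16.$$
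Taking $\mathsf K=\Gamma^2$, the entrywise square, gives $Q_m(\Gamma^2)=O(D^{-2})$. Since $L_v\ge0$ and $\|\hat h\otimes\hat h\|_2=1$,
$$\mathbb E_vP_v(E\cap F_v)\le36^2\,\mathbb E_0\big[\mathbf 1_E\,\mathbb E_vL_v(m)\langle\hat h,\phi_v\rangle^2\big]\le36^2\,\mathbb E_0\big\|\mathbb E_v[L_v(m)\,\phi_v\otimes\phi_v]\big\|_2.$$
The right side is at most $36^2\sqrt{Q_m(\Gamma^2)}=O(1/D)$. For large $D$, these bounds contradict (7). Therefore
$$m>\frac D{100b}=\Omega\Big(\frac{\rho\nu^2D}{\varepsilon^2\log^2n}\Big).\qquad∎$$

### E.4 Proof of Theorem 4.3(c)

Let $X$ be uniform on $k=\lfloor1/(4\varepsilon)\rfloor$ points. The class consists of the constant $1$ and the $k$ classifiers that negate one point.

Under $P_0$, $Y=1$ and $W$ is a $\rho$-corruption. Under $P_j$, the law of $(X,W)$ is the same, but at point $j$ the label $Y$ is $-1$ with probability $3/4$, independently of $W$. The constant $1$ is the only $\varepsilon$-optimal output under $P_0$. Under $P_j$, its excess error is $1/(2k)>\varepsilon$.

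Let $m=M(\mathcal H,n)$ and take a learner attaining it. Under $P_0$, with probability at least $3/4$ it outputs the constant $1$ after at most $m$ queries. On this event, at least half of the points are queried at most $2m/k$ times.

So for some $j$, with $P_0$-probability at least $3/8$, the learner outputs the constant $1$ and queries $j$ at most $2m/k$ times. Under $P_j$ this event is a failure and has probability at least $\frac38\,4^{-2m/k}$. Safety forces
$$m\ge\frac k2\log_4\frac3{8\delta}=\Omega\Big(\frac{\log(1/\delta)}\varepsilon\Big).\qquad∎$$
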